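\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ques}[thm]{Question}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\hK}{\widehat K}
\newcommand{\hY}{\widehat Y}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\err}{err}

\title{Integral Submodular Flows on Hyperfinite Graphings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Edmonds--Giles theorem states that submodular flow polytopes with integer data are integral. Yu, Zhang and Zhou recently carried the fractional theory to measurable spaces and asked when their fractional orientations can be made integral.

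We prove a measurable Edmonds--Giles theorem for hyperfinite graphings, with arbitrary Borel integer-valued crossing submodular constraints. Every extreme flow is half-integral, and its fractional arcs lie on disjoint bi-infinite paths. Every feasible flow whose capacitated residual graph is one-ended can be rounded to an integral feasible flow of no greater cost. No expansion is assumed. As applications, we obtain an exact matroid intersection theorem, and we show that a $2k$-edge-connected one-ended hyperfinite graphing has $k$ edge-disjoint measurable essential spanning forests and, for $k\ge4$, a measurable $k$-arc-connected orientation.
\end{abstract}

\maketitle

\section{Introduction}

Let $G=(V,E)$ be a finite digraph and let $b$ be a crossing submodular function on $2^V$. Edmonds and Giles~\cite{EG} proved that the polytope
\[
\{x\in\R^E:\ \alpha\le x\le\beta,\ \ \partial x(A)\le b(A)\text{ for all }A\subseteq V\}
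\]
has integral vertices whenever $\alpha$, $\beta$ and $b$ are integer-valued. This integrality is what turns submodular flows into combinatorics. It yields matroid intersection, the packing of spanning trees, and the orientation theorems of Nash-Williams~\cite{NW60} and Frank~\cite{Fr}.

Lov\'asz~\cite{L21} built a flow theory on measurable spaces and asked for its submodular counterpart~\cite[Problem~10.6]{L23}. Yu, Zhang and Zhou~\cite{YZZ} supplied the feasibility and duality theorems, described the extreme flows by residual graphs, and deduced a fractional orientation theorem. They end by asking when the orientation can be chosen integral. The present paper is about the integrality theorem behind that question.

Two obstructions are known, already for perfect matchings. Laczkovich~\cite{La} found a graphing made of bi-infinite paths in which the constant $\frac12$ cannot be rounded. Kun~\cite{Kun} found a $3$-regular acyclic graphing whose only fractional perfect matching is the constant $\frac13$. On the positive side, Bowen, Kun and Sabok~\cite{BKS} rounded fractional perfect matchings whose support is bipartite, hyperfinite and nowhere two-ended. This is the case of modular constraints. For matroid constraints, B\'erczi, Imolay and Schweitzer~\cite{BIS} proved an intersection theorem with a supremum in place of the maximum. They obtain exact solutions under rank-expansion conditions.

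We treat arbitrary submodular constraints on hyperfinite graphings. A continuous set function on an atomless space cannot usefully be integer-valued, so we prescribe $b$ on the finite and cofinite subsets of each orbit. Remark~\ref{rem:compare} relates this to the setting of~\cite{YZZ}. We assume no locality: the constraints may involve arbitrarily large sets.

Our first main result, Theorem~\ref{thm:half}, needs no further hypothesis. It states that \emph{every extreme feasible flow is half-integral, and its fractional arcs lie on disjoint bi-infinite paths}. By Kun's example, this fails without hyperfiniteness.

Our second main result, Theorem~\ref{thm:main}, removes these paths. \emph{If the residual graph of a feasible flow $x$ is one-ended, then for every integrable cost $\gamma$ there is an integral feasible flow $\chi$ with}
\[
\lfloor x\rfloor\le\chi\le\lceil x\rceil,\qquad \int\gamma\,(\chi-x)\dd\mu\le0 .
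\]
For example, if $G$ is one-ended and the values of $x$ are bounded away from the integers, then $x$ can be rounded whatever $b$ is. By Laczkovich's example, one-endedness cannot be omitted. Our notion of one-endedness counts edges with their capacities. For modular constraints, \cite{BKS} needs only the support, so our theorem does not contain theirs in full.

As applications, we prove an exact matroid intersection theorem (Corollary~\ref{cor:matroid}) and an exact packing theorem for forests (Theorem~\ref{thm:forests}). The latter includes $2k$-regular graphings, where every edge must be used. We then give an integral version of Frank's theorem (Corollary~\ref{cor:frank}) and a measurable Nash-Williams theorem with the optimal connectivity $2k$ (Theorem~\ref{thm:orient}). That theorem covers finite cuts for all $k$, and all cuts for $k\ge4$. For the non-measurable problem on infinite graphs, see~\cite{Th,AMM}.

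Our outline follows~\cite{BKS}: find the paths in an extreme point, then destroy them by moving slightly towards $x$. The new difficulty is that a measurable perturbation changes infinitely many places of an orbit at once, while a large set with little slack may see all of them. Hence the tight sets, on which the finite proof rests, do not determine the available perturbations. Theorem~\ref{thm:cell} shows that those exchanges which can be performed simultaneously still have the integrality property that the finite proof needs.

Section~\ref{sec2} fixes the setting. Section~\ref{sec3} proves Theorem~\ref{thm:cell}, Section~\ref{sec4} proves the two main results, and Section~\ref{sec5} contains the applications.

\section{Preliminaries}\label{sec2}

\subsection{Hyperfinite graphings}

Throughout, $(V,\nu)$ is a standard Borel space with a finite measure, and $R$ is a measure-preserving countable Borel equivalence relation on $V$. We discard $R$-invariant null sets freely. We assume that $R$ is \emph{hyperfinite}: it is the increasing union of Borel equivalence relations $R_n$, each having classes of bounded size, where $R_0$ is equality. The classes of $R_n$ are the \emph{$n$-tiles}. For a function $f$ on the $n$-tiles, put
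\[
\Av_nf:=\int\frac{f([v]_{R_n})}{|[v]_{R_n}|}\dd\nu(v).
\]
By invariance of $\nu$, summing $f$ over the $n$-tiles inside each $m$-tile gives a function whose $\Av_m$ equals $\Av_nf$. Choices inside finite sets, including optimal solutions of finite linear programs, are always made in a Borel way.

\begin{defi}[Graphings]
A \emph{graphing} is a loopless Borel multigraph $G=(V,E)$ whose edges join $R$-equivalent points and whose edge measure $\mu(F):=\frac12\int\deg_F\dd\nu$ is finite. Thus all graphings below are hyperfinite and locally finite. We call $G$ \emph{one-ended} if every component is infinite and every partition of a component into two infinite sets is crossed by infinitely many edges. A subgraph is \emph{connected} if it has the same components as $G$. A \emph{line} is a bi-infinite path.
\end{defi}

The first three of the following facts are standard~\cite{KM}. For the last, see~\cite[Theorem~5.1]{Ad} and~\cite[Lemma~3.23]{JKL}.

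\begin{lem}\label{lem:facts}
\leavevmode
\begin{enumerate}
\item[(a)] A Borel family of finite subsets of $R$-classes with non-null union has a Borel subfamily of pairwise disjoint sets with non-null union.
\item[(b)] If $S\subseteq R$ is a Borel equivalence relation and $B$ is a Borel set, then almost every infinite $S$-class meets $B$ in an empty or infinite set.
\item[(c)] If all classes of a countable Borel equivalence relation are infinite, then for every $m$ its domain splits into $m$ Borel sets, each meeting every class.
\item[(d)] In almost every component of a locally countable Borel graph contained in $R$, deleting finitely many vertices leaves at most two components that contain a ray.
\end{enumerate}
\end{lem}

\begin{lem}[{\cite{Ti,CGMT}, \cite[Section~5]{BKS}}]\label{lem:toast}
A one-ended graphing has a connected, acyclic, one-ended Borel subgraph. It also has a \emph{connected toast}, that is, a Borel family $\mathcal T$ of finite connected sets with the following properties. Every edge lies inside a member. Two distinct members are either disjoint and non-adjacent, or one contains the other together with its neighbours. For each $C\in\mathcal T$, the set $C^\circ$ obtained by deleting all smaller members from $C$ is connected.
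\end{lem}

\subsection{Submodular set functions}

For an $R$-class $K$, let $\hK:=K\cup\{\infty\}$. Let $\A_K$ consist of the finite subsets of $K$ and their complements in $\hK$. A function $z\colon K\to\R$ defines a charge on $\A_K$ by $z(A):=\sum_{v\in A}z(v)$ and $z(\hK\setminus A):=-z(A)$ for finite $A\subseteq K$. For a tile $Y\subseteq K$, let $\A_Y$ consist of the subsets of $Y$ and their complements. We identify $\A_Y$ with the power set of $\hY:=Y\cup\{\infty\}$.

A function $b\colon\A_K\to\Z\cup\{+\infty\}$ is \emph{crossing submodular} if
\[
b(A)+b(B)\ge b(A\cap B)+b(A\cup B)
\]
whenever $A\cap B\ne\emptyset$ and $A\cup B\ne\hK$. It is \emph{submodular} if this holds for all $A,B$.

\begin{defi}[Integral systems]
An \emph{integral system} $(G,\alpha,\beta,b)$ consists of a directed graphing $G$, integrable Borel functions $\alpha,\beta\colon E\to\Z$, and a crossing submodular function $b$ on each $\A_K$ with $b(\emptyset)=b(\hK)=0$. We require $b(A)$ and $b(\hK\setminus A)$ to be Borel functions of the finite set $A$. Write $\partial x(v)$ for the outflow minus the inflow of $x\colon E\to\R$ at $v$. A Borel function $x$ is a \emph{feasible flow} if $\alpha\le x\le\beta$ and $\partial x\le b$ on $\A_K$ for almost every class $K$.
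\end{defi}

The set $\F\subseteq L^1(\mu)$ of feasible flows is closed, convex and uniformly integrable. Hence it is weakly compact, and it is the closed convex hull of its extreme points.

\begin{rem}\label{rem:compare}
Suppose that $b$ constrains only finite subsets of classes, is submodular on them, and satisfies $|b(A)-b(B)|\le\sum_{v\in A\triangle B}d(v)$ for an integrable $d$. Then $\varphi(X):=\lim_n\Av_n b(X\cap\cdot)$ is a bounded continuous submodular function on Borel sets. Moreover, $\partial x\le b$ is equivalent to $\int_X\partial x\dd\nu\le\varphi(X)$ for all Borel $X$. One direction follows by averaging. For the other, take $X$ to be a union of disjoint violated sets, using Lemma~\ref{lem:facts}(a). When $\varphi(V)=0$, these are submodular flows in the sense of~\cite{YZZ}.
\end{rem}

We use two finite facts; see~\cite{Fu}. First, a nonempty polytope $\{z\in\R^Y:z\le b\text{ on }\A_Y\}$, with $b$ as above, is a base polytope: the maximum of $z(A)$ over it is an integer-valued submodular function of $A$. Second, if $s$ is submodular on $\A_Y$ and $s(\emptyset)=s(\hY)=0$, then the Choquet integral
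\[
\h{}at s(f):=\sum_{j\in\Z}s(\{f\ge j\}),\qquad f\colon\hY\to\Z,
\]
is subadditive and is unchanged by adding a constant to $f$.

\begin{lem}\label{lem:normal}
If $\F\neq\emptyset$, then there is a Borel integer-valued submodular $\bar b\le b$ defining the same feasible flows, such that $\bar b(\{v\})$ and $\bar b(\hK\setminus\{v\})$ are integrable in $v$.
\end{lem}

\begin{proof}
Let $d(v)$ be the sum of $|\alpha|+|\beta|$ over the arcs at $v$. On $\{v\}$ and $\hK\setminus\{v\}$, replace $b$ by $\min\{b,d(v)\}$. This preserves both $\F$ and crossing submodularity. For a tile $Y$, let $b_Y(A)$ be the maximum of $z(A)$ over all $z\in\R^Y$ with $z\le b$ on $\A_Y$. Then $b_Y$ is integer-valued and submodular, it decreases as $Y$ grows, and $\partial x\le b_Y\le b$ for every $x\in\F$. Take $\bar b:=\lim b_Y$.
\end{proof}

\section{Exchange weights and their cells}\label{sec3}

A \emph{pair} is a two-element subset of some $\hK$. A set $A\in\A_K$ \emph{separates} a pair if it contains exactly one of its elements.

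\begin{defi}[Exchange weights]
An \emph{exchange weight} for $x\in\F$ is a Borel function $w\ge0$ on pairs such that, in almost every class,
\[
w(\delta A)\le b(A)-\partial x(A)\qquad\text{for all }A\in\A_K.
\]
Here $w(\delta A)$ is the total weight of the pairs separated by $A$.
\end{defi}

A \emph{circulation} on a graph is a Borel signed flow on its edges which, at each vertex of $V$, has finitely many nonzero values and zero net outflow.

\begin{lem}\label{lem:perturb}
Let $w$ be an exchange weight for $x$. Let $y$ be a circulation on the graph formed by all arcs and pairs, with $|y|\le w$ on pairs. Then $\partial(x\pm y|_E)\le b$.
\end{lem}

\begin{proof}
The net outflow of $y$ from a finite set is zero, so $|\partial(y|_E)(A)|\le w(\delta A)$ for all $A\in\A_K$.
\end{proof}

For the rest of this section, replace $b$ by the function $\bar b$ of Lemma~\ref{lem:normal}. An exchange weight for $\bar b$ is also one for $b$. Fix $x\in\F$ and put
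\[
z:=\partial x,\qquad s:=b-z,\qquad s^*(A):=s(\hK\setminus A).
\]
Both $s$ and $s^*$ are nonnegative and submodular, and they vanish on $\emptyset$ and $\hK$.

Countable convex combinations of exchange weights are exchange weights. Hence there is an exchange weight $w$ whose support is largest up to null sets. The components of this support in $\hK$ are the \emph{cells} of $x$. By a \emph{finite cell} we mean one that is finite and does not contain $\infty$.

We begin with a statement about finite sets. Let $n\le m$, let $Y$ be an $m$-tile, and put
\[
\Delta(Y):=\sum_{C}(s+s^*)(C)-(s+s^*)(Y),
\]
where $C$ runs over the $n$-tiles in $Y$. Let $f\colon\hY\to\Z$ satisfy $f(\infty)=0$. The \emph{blocks} of $f$ are the set $f^{-1}(0)$ and the nonempty sets $C\cap f^{-1}(j)$ with $j\neq0$.

\begin{lem}\label{lem:blocks}
For each block $B$ there is a function $\sigma_B$ on the subsets of $B$ such that $\sigma_B(\emptyset)=0$, the function $\sigma_B+z$ is integer-valued, and
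\[
s(A)\ge\sum_B\sigma_B(A\cap B)\quad(A\in\A_Y),\qquad\quad
\sum_B\rho_B\le\Delta(Y)+\hat s(f),
\]
where $\rho_B:=-\min\sigma_B\ge0$.
\end{lem}

\begin{proof}
Order the blocks by decreasing value of $f$, breaking ties arbitrarily. Let $U_B$ be the union of the blocks before $B$, and define
\[
\sigma_B(X):=s(U_B\cup X)-s(U_B).
\]
Then $\sigma_B+z$ is integer-valued. Submodularity gives $\sigma_B(A\cap B)\le s(A\cap(U_B\cup B))-s(A\cap U_B)$, and summing over $B$ proves the first inequality. For the second, write $A_j:=\{f\ge j\}$.

\emph{Positive levels.} By submodularity, $h(T):=\sum_Cs(T\cap C)-s(T)$ is increasing on subsets of $Y$. Let $B=C\cap f^{-1}(j)$ with $j\ge1$, and let $X_B$ minimize $\sigma_B$. Since $U_B\cap C=A_{j+1}\cap C$, we have
\begin{align*}
s\big((A_{j+1}\cap C)\cup X_B\big)-s(A_{j+1}\cap C)
&=-\rho_B+h(U_B\cup X_B)-h(U_B)\\
&\le-\rho_B+h(U_B\cup B)-h(U_B).
\end{align*}
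Add the sets $X_B$ of level $j$ to $A_{j+1}$ one at a time. By submodularity, each step changes $s$ by at most the left side above, and the final value is nonnegative. Therefore
\[
\sum_{B\text{ of level }j}\rho_B\le s(A_{j+1})+\sum_{B\text{ of level }j}\big(h(U_B\cup B)-h(U_B)\big).
\]
Thus the positive levels contribute at most $h(Y)+\sum_{j\ge2}s(A_j)$ to $\sum\rho_B$.

\emph{Level zero.} For $B=f^{-1}(0)$, we have $\rho_B\le s(U_B)=s(A_1)$.

\emph{Negative levels.} Apply the first case to $s^*$, $-f$ and the reversed order, and mark the resulting objects with a star. Then $\sigma_B(X)=\sigma^*_B(B\setminus X)-\sigma_B^*(B)$, so $\rho_B\le\rho_B^*+\sigma_B^*(B)$. Over the negative levels, the numbers $\sigma^*_B(B)$ sum to $s^*(\{f<0\})=s(A_0)$, and the numbers $\rho_B^*$ sum to at most $h^*(Y)+\sum_{j\le-1}s(A_j)$.

Since $h(Y)+h^*(Y)=\Delta(Y)$, the three bounds add up to the assertion.
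\end{proof}

\begin{thm}[Cell Inequality]\label{thm:cell}
Put $g(X):=\lceil z(X)\rceil-z(X)$. In almost every class $K$,
\begin{equation}\label{eq:cell}
s(A)\ge\sum_{D\text{ a finite cell}}g(A\cap D)\qquad\text{for all }A\in\A_K.
\end{equation}
In particular, taking $A=\hK$, we have $z(D)\in\Z$ for every finite cell $D$.
\end{thm}

\begin{proof}
For a tile $Y$, define
\[
\err(Y):=\max_{A\in\A_Y}\Big(\sum_{D\subseteq Y}g(A\cap D)-s(A)\Big)\ge0.
\]
The first three steps show that $\Av_m\err\to0$.

Fix $\varepsilon\in(0,1)$, $n$ and $T>0$, and let $q$ bound the size of the $n$-tiles. Call a finite cell $D$ \emph{tame} if it lies in an $n$-tile, all positive values of $w$ inside $D$ are at least $\varepsilon$, and for each $X\subseteq D$ the fractional part of $z(X)$ is either $0$ or at least $\varepsilon$. Let $W$ be the union of the other finite cells. Then $\nu(W)\to0$ as $n\to\infty$ and $\varepsilon\to0$.

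\emph{Step 1: different cells are separated by sets of small total slack.}
Let $P$ be the set of pairs that lie in $C\cup\{\infty\}$ for some $n$-tile $C$ and meet two different cells. Each point of $V$ is in at most $q$ of them. For an $m$-tile $Y$ with $m\ge n$, let $P_Y$ be the set of members of $P$ inside $\hY$, and put
\[
\opt(Y):=\max\Big\{\sum_{p\in P_Y}t(p):\ t\in[0,1]^{P_Y},\ \ t(\delta A)\le s(A)\text{ for all }A\in\A_Y\Big\}.
\]
The optimal solutions form a Borel function $t_m\colon P\to[0,1]$. Each fixed $A\in\A_K$ satisfies $t_m(\delta A)\le s(A)$ for all large $m$. By Mazur's lemma, a weak limit point of $(t_m)$ in $L^2(P)$ is an almost everywhere limit of convex combinations of arbitrarily late terms. It is therefore an exchange weight. It lives on $P$, which is disjoint from the support of $w$, so it is zero by maximality. Consequently
\begin{equation}\label{eq:opt}
\Av_m\opt\to0 .
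\end{equation}
Linear programming duality gives numbers $\lambda_A\ge0$ for $A\in\A_Y$ and $r_p\ge0$ for $p\in P_Y$ such that
\[
r_p+\sum_{A\text{ separates }p}\lambda_A\ge1,\qquad\quad \sum_A\lambda_As(A)+\sum_pr_p=\opt(Y).
\]

\emph{Step 2: a random potential.}
Let $\xi_A$ be independent Poisson variables with means $T\lambda_A$, and put
\[
f:=\sum_{A\in\A_Y}\xi_A\big(\mathbf 1_A-\mathbf 1_A(\infty)\big).
\]
By subadditivity, $\mathbb E\,\hat s(f)\le T\opt(Y)$. A tame cell $D\subseteq Y$ is a block of $f$ unless $f$ is nonconstant on $D$, or $f$ is constant on some pair of $P_Y$ meeting $D$.

A set $A$ splits at most $w(\delta A)/\varepsilon\le s(A)/\varepsilon$ tame cells. Thus the expected number of tame cells of the first kind is at most $T\opt(Y)/\varepsilon$.

At most $2\opt(Y)$ pairs have $r_p\ge\frac12$. For any other pair $\{u,v\}\in P_Y$, the variable $f(u)-f(v)$ is a difference of two independent Poisson variables, one of which has mean at least $T/4$. It vanishes with probability at most $\pi_T$, where $\pi_T$ depends only on $T$ and tends to $0$ as $T\to\infty$. Each pair meets two cells. So the number $N$ of tame cells in $Y$ that are not blocks satisfies
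\[
\mathbb E N\le(T/\varepsilon+4)\opt(Y)+2q\pi_T|Y|.
\]

\emph{Step 3: rounding up.}
Apply Lemma~\ref{lem:blocks}. Suppose that a tame cell $D$ is a block with $\rho_D<\varepsilon$, and let $X\subseteq D$. Then $\sigma_D(X)\in g(X)+\Z$ and $\sigma_D(X)>-\varepsilon\ge g(X)-1$. Hence $\sigma_D(X)\ge g(X)$. At most $\sum_B\rho_B/\varepsilon$ blocks have $\rho_B\ge\varepsilon$, every block has $\sigma_B\ge-\rho_B$, and $g<1$. It follows that
\[
\err(Y)\le|W\cap Y|+N+\frac2\varepsilon\big(\Delta(Y)+\hat s(f)\big).
\]
The numbers $a_n:=\Av_n(s+s^*)$ are finite, nonnegative and decreasing, and $\Av_m\Delta=a_n-a_m$. Taking expectations and using~\eqref{eq:opt}, we obtain
\[
\limsup_m\Av_m\err\le\nu(W)+2q\pi_T\nu(V)+\frac2\varepsilon\big(a_n-\lim_ma_m\big).
\]
Let $T\to\infty$, then $n\to\infty$, then $\varepsilon\to0$. This proves $\Av_m\err\to0$.

\emph{Step 4: removing the error.}
Suppose that~\eqref{eq:cell} fails on a non-null set of classes. Then, for some $\varepsilon>0$, a non-null set of classes contains a \emph{witness}: a set $A\in\A_K$ and a finite family $\mathcal D$ of finite cells with
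\[
\sum_{D\in\mathcal D}g(A\cap D)\ge s(A)+\varepsilon.
\]
Its support is the union of $\bigcup\mathcal D$ with whichever of $A$ and $\hK\setminus A$ avoids $\infty$. By Lemma~\ref{lem:facts}(a), there is a Borel family of witnesses with disjoint supports of positive total measure, in which either no set $A$ contains $\infty$ or all do.

In a tile $Y$, consider the members of this family supported in $Y$. Take the union of their sets $A$ in the first case, and the intersection in the second. This leaves each relevant trace $A\cap D$ unchanged. Since $s$ is nonnegative and submodular, it is subadditive under both operations. Thus $\err(Y)$ is at least $\varepsilon$ times the number of these witnesses, which contradicts $\Av_m\err\to0$.
\end{proof}

\section{Extreme flows and integral flows}\label{sec4}

\subsection{Half-integrality of extreme flows}

\begin{thm}[Half-Integrality Theorem]\label{thm:half}
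Let $\chi$ be an extreme feasible flow of an integral system, and let $F:=\{a\in E:\chi(a)\notin\Z\}$. Then $\chi\in\frac12+\Z$ almost everywhere on $F$. Moreover, there is a Borel set $M$ of disjoint pairs in $V$ such that $F\sqcup M$ is a vertex-disjoint union of lines and $\frac12\mathbf 1_M$ is an exchange weight for $\chi$.
\end{thm}

\begin{proof}
Use the notation of Section~\ref{sec3} with $x=\chi$. Let $\Phi$ be the multigraph whose vertices are the cells and whose edges are the arcs of $F$.

We first show that $\Phi$ is a forest. A cycle or loop of $\Phi$ lifts to a cycle that consists of arcs of $F$ and pairs of positive weight, and contains an arc. If this happens in a non-null set of classes, Lemma~\ref{lem:facts}(a) gives a non-null Borel family of such cycles that are disjoint in $V$. Around each, send the minimum of $w$ over its pairs and of $\dist(\chi,\Z)$ over its arcs. By Lemma~\ref{lem:perturb}, this is a nonzero two-sided perturbation of $\chi$ within $\F$, a contradiction.

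No cell avoiding $\infty$ has degree one in $\Phi$. For a finite cell $D$, this holds because $z(D)\in\Z$ by Theorem~\ref{thm:cell}. For an infinite cell, it follows from Lemma~\ref{lem:facts}(b).

Next, the cell of $\infty$ is isolated in $\Phi$. Indeed, the branch of $\Phi$ beyond an arc at this cell has no leaves, so it is infinite. It contains exactly one endpoint of such an arc, contrary to Lemma~\ref{lem:facts}(b).

Finally, no cell has degree three or more. Otherwise, choose three arcs at it and delete their endpoints in that cell. In the graph formed by $F$ and the support of $w$, this leaves three components containing rays, contrary to Lemma~\ref{lem:facts}(d).

Thus every cell $D$ meeting $F$ is finite and has degree two. Let $u,v\in D$ be the endpoints of its two arcs, and put $\{u,v\}$ in $M$ if $u\ne v$. Then $F\sqcup M$ is a disjoint union of lines.

Traverse such a line. Since $z(D)\in\Z$, the flow $\chi$, measured in the direction of travel, has the same fractional part $\theta\in(0,1)$ on all its arcs. If $A$ separates a pair $\{u,v\}\subseteq D$ of this line, then $g(A\cap D)\in\{\theta,1-\theta\}$, because $z$ is integral on $D\setminus\{u,v\}$. By~\eqref{eq:cell}, the function $\min\{\theta,1-\theta\}\mathbf 1_M$ is an exchange weight.

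Reversing a line replaces $\theta$ by $1-\theta$. So the lines with $\theta\neq\frac12$ have a Borel direction in which $\theta<\frac12$. Sending $\theta$ along each of them is a two-sided perturbation by Lemma~\ref{lem:perturb}. Hence these lines form a null set.
\end{proof}

\subsection{Existence of integral flows}

\begin{defi}[One-ended flows]\label{def:oneended}
Let $w$ be an exchange weight for $x\in\F$. The \emph{residual graph} $H(x,w)$ is the undirected multigraph on $V$ with the following edges: the arcs $a$ with $x(a)\notin\Z$, with capacity $c(a):=\dist(x(a),\Z)$, and the pairs $p\subseteq V$ with $w(p)>0$, with capacity $c(p):=w(p)$.

The flow $x$ is \emph{one-ended} if $w$ can be chosen so that almost every component containing an arc is infinite, and every partition of such a component into two infinite sets has infinite crossing capacity.
\end{defi}

\begin{thm}[Integrality Theorem]\label{thm:main}
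Let $x$ be a one-ended feasible flow of an integral system, and let $\gamma\in L^1(\mu)$. Then there is an integer-valued feasible flow $\chi$ with $\lfloor x\rfloor\le\chi\le\lceil x\rceil$ and $\int\gamma(\chi-x)\dd\mu\le0$.
\end{thm}

\begin{proof}
Fix $w$ and $H=H(x,w)$ as in Definition~\ref{def:oneended}. Replace $\alpha$ and $\beta$ by $\lfloor x\rfloor$ and $\lceil x\rceil$. Members of $\F$ now differ pointwise by at most $1$, so $\ell(y):=\int\gamma(y-x)\dd\mu$ is weakly continuous on $\F$.

If $\min_\F\ell=0$, let $\G$ be the face of minimizers and put $\eta:=1$. Otherwise, let $\G:=\F$ and choose $\eta>0$ with $\eta\mu(E)+\min_\F\ell<0$. In both cases, $\G$ is a closed face containing $x$.

\emph{Step 1: choosing $\chi$.}
The half-integral members of $\G$ form a norm-closed set $\G_2$. By Theorem~\ref{thm:half}, it contains all extreme points of $\G$, including a minimizer $\chi_0$ of $\ell$. Apply Ekeland's variational principle~\cite{Ek} on $\G_2$ to
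\[
\Psi(y):=2\eta\int\dist(y,\Z)\dd\mu+\ell(y).
\]
We obtain $\chi\in\G_2$ with $\Psi(\chi)\le\Psi(\chi_0)$ and $\Psi(y)\ge\Psi(\chi)-\eta\|y-\chi\|_1$ for all $y\in\G_2$. By the choice of $\G$ and $\eta$, we have $\ell(\chi)\le0$. It remains to prove that $F:=\{a:\chi(a)\notin\Z\}$ is null.

On $F$ we have $\dist(y,\Z)=\frac12-|y-\chi|$, and off $F$ we have $\dist(y,\Z)\le|y-\chi|$. Hence every $y\in\G_2$ satisfies
\begin{equation}\label{eq:ekeland}
\int_F|y-\chi|\dd\mu\le3\int_{E\setminus F}|y-\chi|\dd\mu+\frac{\ell(y)-\ell(\chi)}\eta .
\end{equation}
The left side is convex in $y$. The right side is affine on $\F$, since $\chi$ equals $\alpha$ or $\beta$ off $F$. Both are norm-continuous, so~\eqref{eq:ekeland} holds on the closed convex hull $\G$ of $\G_2$.

If $\chi\pm y\in\F$, then both points lie in $\G$ and $y=0$ off $F$. Adding their inequalities~\eqref{eq:ekeland} gives $y=0$. Thus $\chi$ is extreme. Let $L:=F\sqcup M$ be the union of lines given by Theorem~\ref{thm:half}.

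\emph{Step 2: a bound on circulations.}
Consider the multigraph $H\sqcup L$, in which each arc of $F$ appears twice. Call a circulation $(y_H,y_L)$ on it \emph{admissible} if $|y_H|\le c$ and $y_L$ is bounded. We claim that every admissible circulation satisfies
\begin{equation}\label{eq:bound}
\int_F|y_L|\dd\mu\le C_0:=4\mu(E)+\|\gamma\|_1/\eta .
\end{equation}
Choose $t>0$ with $t\|y_L\|_\infty<(1-t)/2$. The flow $(1-t)\chi+tx\in\G$ has the exchange weight $\frac{1-t}2\mathbf 1_M+tw$. By Lemma~\ref{lem:perturb}, the two flows
\[
y^\pm:=(1-t)\chi+tx\pm t\,(y_H+y_L)|_E
\]
satisfy $\partial y^\pm\le b$. They also lie between $\alpha$ and $\beta$, so they belong to the face $\G$. On $E$ we have $y^\pm-\chi=t\,(x\pm y_H-\chi)\pm t\,y_L$ and $|x\pm y_H-\chi|\le1$. Averaging~\eqref{eq:ekeland} over $y^+$ and $y^-$ and dividing by $t$ gives
\[
\int_F|y_L|\dd\mu-\mu(E)\le3\mu(E)-\ell(\chi)/\eta,
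\]
which proves~\eqref{eq:bound}.

Assume now that $\mu(F)>0$. The next two steps contradict~\eqref{eq:bound}.

\emph{Step 3: almost every component of $H$ meets at most one line of $L$.}
Suppose not. By Lemma~\ref{lem:facts}(a), there are $c_0>0$ and a non-null Borel family $J$ of vertex-disjoint finite paths in $H$, each joining two different lines and having all capacities at least $c_0$. Call one endpoint of each path its head. Let $F'$ be the set of arcs on lines that contain a head, so $\mu(F')>0$.

Fix $m$. By Lemma~\ref{lem:facts}(b,c), we can split $J$ into Borel sets $J_1,\dots,J_m$, each having a head on every such line. Let $L_i$ be obtained from $L$ by joining the endpoints of each path in $J_i$ by a new edge.

Almost every arc of $F'$ lies on a cycle of $L_i$. Indeed, by Lemma~\ref{lem:facts}(b), a line almost never has a first or last bridge of $L_i$. So if a line with a head has a bridge, then it has bridges on both sides of some head from $J_i$. Deleting two such bridges separates the two outer rays from each other and from the other line attached at that head. This contradicts Lemma~\ref{lem:facts}(d).

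For large $n$, therefore, at least half of the measure of $F'$ lies on cycles of $L_i$ inside $n$-tiles. A uniformly random element of the binary cycle space of a finite graph contains each non-bridge with probability $\frac12$. So in each tile we can choose a subgraph with even degrees containing at least half of these arcs, and give it an Eulerian orientation. This yields a $\{0,\pm1\}$-valued circulation $y_i$ on $L_i$ with $\int_Fy_i^2\dd\mu\ge\mu(F')/4$.

Since $\sum_iy_i^2\le m$, Khintchine's inequality provides signs $\epsilon_i$ with
\[
\int_F\Big|\sum_i\epsilon_iy_i\Big|\dd\mu\ \ge\ \frac1{\sqrt{2m}}\int_F\sum_iy_i^2\dd\mu\ \ge\ \frac{\sqrt m}{4\sqrt2}\,\mu(F').
\]
Route the new edges along their paths. Then $c_0\sum_i\epsilon_iy_i$ is admissible, and for large $m$ it violates~\eqref{eq:bound}.

\emph{Step 4: bypassing a single line.}
Let $V'$ be the union of the components of $H$ that meet $L$. Choose a Borel retraction $\pi\colon V'\to V(L)$ that keeps each vertex in its component of $H$. Its fibres are finite by Lemma~\ref{lem:facts}(b).

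The edges of $L$ inside $n$-tiles split the lines into finite paths. For such a path $I$ and $a\in F\cap I$, let $\kappa_n(a)$ be the least capacity of a cut of the finite graph $H[\pi^{-1}(I)]$ that separates the two parts of $I-a$. Put $\kappa_n(a):=0$ for the other arcs of $F$.

We claim that $\kappa_n\to\infty$ almost everywhere on $F$. If $\kappa_n(a)$ is bounded along a subsequence, then a pointwise limit of the minimizing cuts has finite capacity and separates the two rays obtained by deleting $a$ from its line. By Step~3, this limit cut is defined on the whole component $Q$ of $H$ containing $a$. The set $Q$ is infinite. By Lemma~\ref{lem:facts}(b), its trace on the line has no first or last point. So the cut splits $Q$ into two infinite sets, contradicting the one-endedness of $x$. By Fatou's lemma, we may fix $n$ with $\int_F\kappa_n\dd\mu>C_0$.

Direct each path $I$. Consider the circulations on $H[\pi^{-1}(I)]\sqcup I$ with $|y_H|\le c$, and maximize $\sum_{a\in F\cap I}y_L(a)$, measured along $I$. By linear programming duality, the maximum equals
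\[
\min_f\sum_{e=uv\in H[\pi^{-1}(I)]}c(e)\,|f(u)-f(v)|,
\]
where $f\colon\pi^{-1}(I)\to\R$ increases by $1$ along each arc of $F\cap I$ and is constant along each pair of $M\cap I$. This sum is the integral over $r\in\R$ of the capacity of the cut $\{f>r\}$. It is therefore at least $\sum_{a\in F\cap I}\kappa_n(a)$.

The optimal circulations have disjoint supports, and their sum has $\int_F|y_L|\dd\mu>C_0$. This remains true if we keep only those $I$ on which $|y_L|$ is below a sufficiently large constant. The result is admissible and contradicts~\eqref{eq:bound}. Hence $F$ is null.
\end{proof}

\section{Applications}\label{sec5}

\subsection{Matroid intersection and packing of forests}

A \emph{Borel matroid} is a finitary matroid on each $R$-class whose rank is a Borel function of finite sets.

\begin{coro}\label{cor:matroid}
Let $r_1,r_2$ be the rank functions of two Borel matroids. Let $x\colon V\to[\varepsilon,1-\varepsilon]$ be Borel, with $\varepsilon>0$, and let $w_1,w_2\ge0$ be Borel weights on the pairs in $V$ such that
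\[
x(A)+w_i(\delta A)\le r_i(A)\qquad\text{for all finite subsets $A$ of classes},\quad i=1,2.
\]
Suppose that every component of the support of $w_1+w_2$ is infinite, and that every partition of it into two infinite sets has infinite crossing weight. Then there is a Borel common independent set of measure at least $\int x\dd\nu$.
\end{coro}

\begin{proof}
On $V\times\{1,2\}$, take the arcs $(v,1)\to(v,2)$ with bounds $0$ and $1$. Let $b$ equal $r_1(A)$ on $A\times\{1\}$, equal $r_2(A)$ on the complement of $A\times\{2\}$, and equal $+\infty$ elsewhere. Each set of the first kind is contained in each set of the second kind, so $b$ is crossing submodular. The integral feasible flows are the common independent sets.

Placing $w_i$ on layer $i$ gives an exchange weight for $x$. Each vertex has finite weighted degree. A cut of finite capacity contains only finitely many arcs, so after moving finitely many vertices it is the same in both layers. Hence $x$ is one-ended. Apply Theorem~\ref{thm:main} with $\gamma=-1$.
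\end{proof}

From now on, $G$ is a one-ended graphing and $R$ is its connectivity relation. Then $G$ is $2k$-edge-connected exactly when every nonempty finite vertex set has at least $2k$ boundary edges.

Call a finite set $S$ \emph{dense} if $G[S]$ has $k$ edge-disjoint spanning trees. Contraction preserves this property. If $S\subseteq S'$ is dense and $G[S']/S$ has $k$ edge-disjoint spanning trees, then $S'$ is dense. Hence the union of two intersecting dense sets is dense. By Nash-Williams' forest theorem~\cite{NW64}, a graph with $p\ge2$ vertices and at least $k(p-1)$ edges contains a dense set of size at least two.

Let $Q_n$ be the partition of the $n$-tiles into maximal dense sets. These equivalence relations increase; let $Q$ be their union. Extending trees from $Q_n$ to $Q_{n+1}$, we obtain disjoint Borel forests $T_1,\dots,T_k\subseteq Q$, each inducing a spanning tree on every class of every $Q_n$. Contracting such sets is a familiar device in finite graphs; compare~\cite{Ca}.

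\begin{lem}\label{lem:dichotomy}
If $G$ is $2k$-edge-connected, then almost every component is of one of two types.
\begin{enumerate}
\item[(I)] It is a single $Q$-class.
\item[(II)] All its $Q$-classes are finite and have exactly $2k$ boundary edges.
\end{enumerate}
\end{lem}

\begin{proof}
Let $X$ be the set of edges joining different $Q$-classes, and put $\kappa:=\int|[v]_Q|^{-1}\dd\nu$. An $n$-tile made of $p$ classes of $Q_n$ has fewer than $kp$ edges between them. Averaging and letting $n\to\infty$ gives $\mu(X)\le k\kappa$. On the other hand, the finite $Q$-classes alone contribute at least $2k\kappa$ to $2\mu(X)=\int\deg_X\dd\nu$. So equality holds for them, and almost no edge of $X$ meets an infinite class.
\end{proof}

An \emph{essential spanning forest} of $G$ is an acyclic subgraph in which every vertex lies in an infinite component.

\begin{thm}[Packing Theorem]\label{thm:forests}
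A $2k$-edge-connected one-ended hyperfinite graphing has $k$ edge-disjoint Borel essential spanning forests, after a null set is discarded.
\end{thm}

\begin{proof}
On components of type~(I), take $T_1,\dots,T_k$. On components of type~(II), contract the $Q$-classes. It suffices to find the forests in the quotient and then add $T_i$ to the $i$th one. So we may assume that $G$ is $2k$-regular and has no dense set of size at least two. One-endedness forces $k\ge2$.

Take the ground space $E\times[k]$ and $x:=1/k$. Let $r_1$ be the rank of the partition matroid allowing one colour per edge. Let $r_2$ be the rank of the direct sum of $k$ copies of the cycle matroid.

Put $w_1:=k^{-3}$ on pairs $\{(e,i),(e,j)\}$. An edge whose copies are split by $A$ contributes at least $1/k$ to $r_1(A)-x(A)$ and gives at most $k^2$ separated pairs.

Put $w_2:=(8k^3)^{-1}$ on pairs $\{(e,i),(e',i)\}$ with $e,e'$ adjacent. Let $A$ be a nonempty connected finite edge set in one colour, with vertex set $S$. Then $t:=k(|S|-1)-|A|\ge1$ and $r_2(A)-x(A)=t/k$. There are $2k+2t\le4kt$ half-edges at $S$ outside $A$, so $A$ separates at most $8k^2t$ pairs. Summing over components gives $w_2(\delta A)\le r_2(A)-x(A)$ for all finite $A$.

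Since $G$ is one-ended and has bounded degree, the support of $w_1+w_2$ is one-ended. By Corollary~\ref{cor:matroid}, almost all of $E$ splits into $k$ Borel forests. Counting edges inside tiles shows that a forest has edge measure $\nu(V)-\int|T_v|^{-1}\dd\nu$, where $T_v$ is its component at $v$. Since $\mu(E)=k\nu(V)$, almost all components of all $k$ forests are infinite.
\end{proof}

\subsection{Orientation of graphings}

The question at the end of~\cite{YZZ} is stated for a fully supermodular demand $h$ on Borel sets and a symmetric edge measure $\Lambda$. In that case an integral orientation always exists. Their Existence Theorem gives a flow $0\le\theta\le\Lambda$ with $\partial\theta\le-h$, and it is enough to orient the edges along $(\theta-\theta^*)_+$. However, such a demand cannot express connectivity, since $h\ge0$ forces $h=0$. We therefore consider crossing supermodular demands, as in Frank's theorem. Write $d^+(A)$ for the number of arcs leaving $A$, and $d_G(A)$ for the number of its boundary edges.

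\begin{coro}\label{cor:frank}
Let $h$ be a Borel function on the algebras $\A_K$ such that $-h$ is crossing submodular and $h(\emptyset)=h(\hK)=0$. Suppose that, for some $\varepsilon>0$, a Borel fractional orientation of $G$ with values in $[\varepsilon,1-\varepsilon]$ has outflow at least $h(A)$ from every $A$. Then so does a Borel orientation, almost everywhere. In particular, if $h(A)=h(\hK\setminus A)$ for all $A$, then such an orientation exists if and only if $d_G\ge2h$.
\end{coro}

\begin{proof}
Fix a reference orientation, and let $x(a)\in[0,1]$ be the reversed fraction of the arc $a$. The resulting outflow from $A$ is $d^+(A)-\partial x(A)$. Apply Theorem~\ref{thm:main} with $b:=d^+-h$ and $w=0$. For the last assertion, take $x=\frac12$.
\end{proof}

To obtain directed paths between vertices, we must also control the cuts with two infinite sides. We do this by orienting a family of cycles in advance. The first lemma is the usual use of a connected toast; compare~\cite{BKS}.

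\begin{lem}\label{lem:cycles}
A one-ended graphing $Z$ with even degrees is the union of a Borel family of edge-disjoint finite cycles.
\end{lem}

\begin{proof}
Process the members $C$ of a connected toast from the inside out. At stage $C$, take the uncovered edges meeting a smaller member of the toast. Their odd-degree vertices lie in the connected set $C^\circ$, whose edges are still unused. Add edges inside $C^\circ$ to make all degrees even, and split the result into cycles. Every member lies in a larger one, so every edge is eventually covered.
\end{proof}

The next lemma gives up one tree to gain one-endedness, as Lehner~\cite{Le} does for countable graphs.

\begin{lem}\label{lem:three}
If $k\ge4$ and all components are of type~(I), then $G$ has three edge-disjoint connected one-ended Borel subgraphs.
\end{lem}

\begin{proof}
Partition $E$ into Borel sets $G_1,\dots,G_4$ with $G_i\supseteq T_i$. In almost every component, the union of some two of them is one-ended. Otherwise, each $G_1\cup G_i$ has a finite cut with two infinite sides. These are all finite cuts of $G_1$, so by Lemma~\ref{lem:facts}(d) they agree up to finitely many vertices. Then they are finite cuts of $G$, which is impossible. After relabelling on invariant Borel sets, we may assume that $G':=G_3\cup G_4$ is one-ended.

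The \emph{level} of an edge is the least $n$ for which it lies inside a $Q_n$-class. We will choose $0=n_0<n_1<\cdots$. Among the edges with level in $(n_j,n_{j+1}]$, give those of $G'$ to $B_j$, those of $G_1$ to $B_{j+1}$, and those of $G_2$ to $B_{j+2}$, with indices modulo $3$. By induction on $n$, each of $B_0,B_1,B_2$ is connected on every $Q_n$-class.

Given $n_j$ and a vertex $v$, let $C$ be the $Q_{n_j}$-class of $v$. Let $C^+$ be the finite set consisting of $C$ and the finite components of $G'-C$. The neighbours of $C^+$ in $G$ can be joined to one another by a finite subgraph of $G'-C^+$. Choose $n_{j+1}$ so large that, outside a set of vertices $v$ of measure $2^{-j}$, this can be done using levels at most $n_{j+1}$.

For such $v$, these neighbours are also joined in $B_j-C$, because an edge of level at most $n_j$ can be replaced by a path of $B_j$ inside its $Q_{n_j}$-class. Every infinite component of $B_j-C$ contains one of these neighbours, so there is only one such component. By the Borel--Cantelli lemma, for almost every $v$ this holds for all large $j$. The sets $C$ exhaust the component of $v$, so $B_0$, $B_1$ and $B_2$ are one-ended.
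\end{proof}

\begin{thm}[Orientation Theorem]\label{thm:orient}
Let $G$ be a $2k$-edge-connected one-ended hyperfinite graphing. After a null set is discarded, $G$ has a Borel orientation in which at least $k$ arcs enter and at least $k$ arcs leave every nonempty finite set. If $k\ge4$, it can be chosen to have $k$ arc-disjoint directed paths from every vertex to every other vertex of its component.
\end{thm}

\begin{proof}
For the first assertion, apply Corollary~\ref{cor:frank} with $h=k$ on all sets other than $\emptyset$ and $\hK$. Now let $k\ge4$. We treat the two types of components separately. In each type, we first find a connected one-ended Borel subgraph $Z$ with even degrees, using one tree to correct parities as in~\cite{Ja}.

In type~(I), take $B_0,B_1,B_2$ from Lemma~\ref{lem:three} and a connected one-ended tree $T\subseteq B_1$ from Lemma~\ref{lem:toast}. Let $Z$ consist of $B_0$ and those edges of $T$ whose finite side contains an odd number of vertices of odd degree in $B_0$.

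In type~(II), start with $T_1$ and all edges between $Q$-classes. Each class has $2k$ boundary edges, so it contains an even number of odd-degree vertices. Correct these using edges of $T_2$ inside the class. The result $Z$ is one-ended, since a finite cut of $Z$ splits only finitely many classes and is therefore a finite cut of $G$.

Orient $Z$ along the cycles of Lemma~\ref{lem:cycles}, and extend this to a reference orientation. Consider the system from the proof of Corollary~\ref{cor:frank}, with $\alpha=\beta=0$ on $Z$. The flow $x$ equal to $0$ on $Z$ and to $\frac12$ elsewhere is feasible, since it gives every $A$ the outflow $d_G(A)/2$.

In type~(I), the graph $G-Z$ contains $B_2$. So $x$ is one-ended, and Theorem~\ref{thm:main} gives an integral feasible flow. In type~(II), take an extreme feasible flow. Every $Q$-class has outflow exactly $k$, and hence zero slack. So neither a fractional arc nor a pair of the set $M$ from Theorem~\ref{thm:half} leaves a $Q$-class. As these classes are finite, there are no lines, and the flow is integral.

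In the resulting orientation, every nontrivial cut with a finite side has at least $k$ arcs in each direction. A cut with two infinite sides contains infinitely many edges of $Z$. It is thus crossed by infinitely many edge-disjoint directed cycles. Menger's theorem completes the proof.
\end{proof}

For $k=1$, a strongly connected orientation is easy to obtain: run through countably many Borel families of disjoint cycles that together contain all cycles, and direct the still undirected edges along each cycle. For $k=2,3$, our argument controls only the cuts with a finite side. We leave these two cases open.

\begin{ques}
For $k\in\{2,3\}$, does every $2k$-edge-connected one-ended hyperfinite graphing have a measurable $k$-arc-connected orientation?
\end{ques}

\end{document}
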